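# The sharp rate in Kesten's lemma and the approximate sampling of Hawkes processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary linear Hawkes process can be sampled approximately by discarding the ancestors born before a time $-a$. For subexponential fertility rates, Kesten's lemma gives a computable bound on the probability that the sample is wrong. This bound uses the branching ratio $m$ and the inequality $\overline{G^{*2}}\le(2+\epsilon)\overline G$, checked beyond a threshold $T$ for the distribution $G$ of the delay $X$. It requires $m(1+\epsilon)<1$.

We determine how far this can be improved. For every distribution on the half-line satisfying the inequality, Kesten's rate $(1+\epsilon)^n$ can be replaced by $n(1+\epsilon/2)^{n-1}$. No smaller rate holds uniformly, even over the subexponential distributions satisfying it. An error bound proportional to $\mathbb E(X-a)^+$, with a constant that depends on $G$ only through $\epsilon$ and $\overline G(T)$, exists if and only if $m(1+\epsilon/2)<1$. For the tail of the extinction time of a cluster we find the best constant within a factor $4$, and exactly when $\overline G(T)\ge 1/(2+\epsilon)$. Finally, we characterize the unbounded delays with finite mean for which the error probability is $O(\mathbb E(X-a)^+)$.

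## 1 The problem

A linear Hawkes process is a point process $N$ on the line with stochastic intensity
$$\lambda(t)=\nu+\int_{(-\infty,t)}h(t-s)\,N(ds),$$
where $\nu>0$ and the fertility rate $h\ge0$ has integral $m\in(0,1)$. Its stationary version is a superposition of independent clusters [9]. Ancestors arrive as a Poisson process of rate $\nu$. Each individual has a Poisson number of children with mean $m$. The delays between parent and child are independent, with the distribution $G$ of density $h/m$. The extinction time $T_E$ of a cluster is the time from its first birth to its last.

Let $X,X_1,X_2,\dots$ be IID with distribution $G$, and let $S_n=X_1+\dots+X_n$. For real $t$ we write
$$\overline G(t)=\mathbb P(X>t),\qquad \overline{G^{*n}}(t)=\mathbb P(S_n>t),\qquad \overline F_E(t)=\mathbb P(T_E>t).$$
We always assume that $\overline G(t)>0$ for all $t$.

The approximate sample studied in [1] (see also [10]) keeps the clusters whose ancestor arrives after time $-a$. Let $A_a$ be the event that it agrees with $N$ on $[0,\infty)$. The number of discarded clusters that reach $[0,\infty)$ is Poisson, and so ([1], Lemma 2)
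$$\mathbb P(A_a)=\exp\Big\{-\nu\int_a^\infty\overline F_E(t)\,dt\Big\}.\tag{1}$$
The hypotheses of [1] are the following.

**H1** $h$ is locally bounded and directly Riemann integrable.

**H2** $m<1$ and $\mathbb EX<\infty$.

**H3** $G$ is subexponential, that is, $\overline{G^{*2}}(t)\sim2\overline G(t)$.

In the computable bound of [1], hypothesis H3 enters through the following condition.

**Definition 1.** Let $\epsilon>0$ and $q\in(0,1]$. A distribution $G$ on $[0,\infty)$ *satisfies* $\mathcal C(\epsilon,q)$ if, for some $T\ge0$,
$$\overline G(T)\ge q\qquad\text{and}\qquad\overline{G^{*2}}(t)\le(2+\epsilon)\overline G(t)\quad\text{for all }t\ge T.\tag{2}$$

Kesten's lemma [2] is used in [1] in the form $\overline{G^{*n}}\le(\epsilon q)^{-1}(1+\epsilon)^n\overline G$. When $m(1+\epsilon)<1$, Propositions 5 and 7 of [1] deduce that, for $t,a\ge0$,
$$\overline F_E(t)\le K\,\overline G(t),\qquad \mathbb P(A_a^c)\le1-\exp\{-\nu K\,\mathbb E(X-a)^+\},\tag{3}$$
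with $K$ equal to
$$K_1=\frac{m(1+\epsilon)}{\epsilon q\,[1-m(1+\epsilon)]}.$$
We ask for which $(m,\epsilon,q)$ some finite $K$ works, and how small it can be.

The base $1+\epsilon$ is also the one found in the general theory. Suppose that $c=\limsup\overline{G^{*2}}/\overline G$ is finite. Shimura and Watanabe ([11], Proposition 2.4) prove Kesten's bound with any base larger than $c-1$. Beck, Blath and Scheutzow ([3], Lemma 29, Proposition 14 and Theorem 19) use this base for random sums and ruin probabilities. Related estimates are in [12], [13] and [14]. For general long-tailed distributions, meaning those with $\overline G(t-1)\sim\overline G(t)$, we know of no earlier bound with a smaller base.

Better bounds are known under regularity assumptions on the tail [6], [7]. Moreover, for convolution equivalent distributions the ratio $\overline{G^{*n}}/\overline G$ tends to $n(c/2)^{n-1}$, a fact that goes back to Chover, Ney and Wainger [5].

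We show that this last expression is the exact worst case over all distributions on the half-line, and that a long-tailed distribution attains it (Propositions 2 and 8). The consequences for (3) are Propositions 3 and 4. Proposition 6 gives the necessary and sufficient condition that replaces H3. As in [1], accuracy is measured by $\mathbb P(A_a^c)$; our lower bounds do not concern the total variation distance, which may be smaller.

Throughout we put
$$\rho=1+\frac\epsilon2,\qquad \chi=\begin{cases}1/q&\text{if }q<1/(2\rho),\\0&\text{otherwise,}\end{cases}$$
and
$$C=(1-m)\sum_{n\ge1}n\,m^n\rho^{n-1}=\begin{cases}\dfrac{m(1-m)}{(1-m\rho)^2}&\text{if }m\rho<1,\\[2mm] \infty&\text{otherwise.}\end{cases}$$

## 2 The extinction time; simple bounds

We first compare $T_E$ with a geometric sum. Let $\tau$ be independent of the $X_i$, with $\mathbb P(\tau=n)=(1-m)m^n$ for $n\ge0$. Put $Z=S_\tau$ and, for $t\ge0$,
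$$V(t)=\mathbb P(Z>t)=(1-m)\sum_{n\ge1}m^n\,\overline{G^{*n}}(t).$$
A cluster is well defined for any delay distribution. We shall need delays with an atom at $0$.

**Lemma 1 (Extinction time).** *For every distribution $G$ on $[0,\infty)$ and every $t\ge0$,*
$$\Big(1+\frac{2V(0)}{1-m}\Big)^{-1}V(t)\ \le\ \overline F_E(t)\ \le\ V(t).$$

*Proof.* We use the first and second moment method. Let the ancestor be born at $0$. Let $W$ count the individuals born after $t$ whose parent is born at or before $t$. Then $\{T_E>t\}=\{W\ge1\}$, and
$$\mathbb EW=\sum_{n\ge1}m^n\,\mathbb P(S_{n-1}\le t<S_n)=V(t).$$
This proves the upper bound.

Two distinct individuals counted by $W$ have a last common ancestor, born at some time $s\le t$. They belong to the subtrees of two different children of this ancestor. The children, marked by their subtrees, form a Poisson process. Hence an individual born at $s$ is the last common ancestor of $V(t-s)^2$ ordered pairs on average. With $Z',Z''$ independent copies of $Z$, we get
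$$\mathbb E\,W(W-1)=\sum_{n\ge0}m^n\,\mathbb E\big[V(t-S_n)^2;S_n\le t\big]=\frac{\mathbb P\big(Z\le t<Z+\min(Z',Z'')\big)}{1-m}.$$
By symmetry, the last probability is at most
$$2\int_{(0,\infty)}\mathbb P(Z\ge z)\,\mathbb P(Z>t-z)\,\mathbb P(Z'\in dz).$$

The integrand is at most $V(t)$. This is the "new worse than used" property of geometric sums (Brown [4]). To see it, let $\sigma$ be the first $n$ with $S_n\ge z$. Then $\{Z\ge z\}=\{\tau\ge\sigma\}$, and conditionally on this event $Z-S_\sigma$ has the law of $Z$.

Thus $\mathbb EW^2\le V(t)\,[1+2V(0)/(1-m)]$. The lower bound follows from $\mathbb P(W\ge1)\ge(\mathbb EW)^2/\mathbb EW^2$. ∎

## 3 Towards optimal bounds

The usual proof of Kesten's lemma adds one summand at a time and pays a factor $1+\epsilon$ for each. We first single out the largest summand, at the price of a factor $n$. Each summand added afterwards is then the smaller member of a pair, so it costs only half of $2+\epsilon$.

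To handle ties, write $X_i=Q(U_i)$, where $Q$ is the quantile function of $G$ and the $U_i$ are independent and uniform on $(0,1)$. Let
$$B_n=\{U_1=\max_{i\le n}U_i\},\qquad M_n=\max_{i\le n}X_i.$$

**Proposition 2 (Kesten's lemma, sharp form).** *Let $G$ be any distribution on $[0,\infty)$ satisfying $\mathcal C(\epsilon,q)$. Then, for all $n\ge2$ and all $t$,*
$$\overline{G^{*n}}(t)\le\big(n\rho^{n-1}+\chi\rho^{n-2}\big)\,\overline G(t).\tag{4}$$
*The second term can be omitted for $t\ge nT$.*

*Proof.* If $\chi=0$, then $\overline{G^{*2}}(t)\le1\le2\rho\,\overline G(t)$ for $t<T$. So the inequality in (2) holds on the whole line, and in this case we replace $T$ by $-1$. Define
$$f(t)=\overline G(t\vee T),\qquad u_n(t)=\mathbb P(S_n>t,\ X_1>T,\ B_n),\qquad p_n(t)=\mathbb P(S_n>t,\ M_n\le T).$$
Then $f\le\overline G$, and by symmetry
$$\overline{G^{*n}}=n\,u_n+p_n.\tag{5}$$

We show by induction that
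$$u_n\le\rho^{n-1}f.\tag{6}$$
For $n=1$ this is an equality. For $t\le T$ it follows from $u_n(t)\le\overline G(T)$.

Let $t>T$, and condition on $U_{n+1}=v$, with $y=Q(v)$. The conditional probability of the event defining $u_{n+1}(t)$ is at most
$$\min\{u_n(t-y),1-v\}\le\rho^{n-1}\min\{f(t-y),1-v\}=\rho^{n-1}\,\mathbb P\big(X_1>(t-y)\vee T,\ U_1>v\big).$$
The equality holds because both events are upper intervals for $U_1$, so one contains the other. Integrating over $v$ gives
$$u_{n+1}(t)\le\rho^{n-1}\,\mathbb P(S_2>t,\ U_1>U_2)=\tfrac12\rho^{n-1}\,\overline{G^{*2}}(t)\le\rho^nf(t).$$
This proves (6).

The term $p_n(t)$ vanishes if $\chi=0$ or if $t\ge nT$. Suppose that $\chi\ne0$, so that $2\rho q<1$. For $t>T$ put
$$b(t)=\mathbb E[f(t-X);X\le T]=\mathbb P(S_2>t,\ X_2\le T<X_1).$$
Counting three disjoint parts of $\{S_2>t\}$ gives
$$p_2(t)+2b(t)\le2\rho f(t),\qquad t>T.\tag{7}$$

We claim that $p_n\le\rho^{n-2}f/q$ for $n\ge2$. For $t\le T$ this holds because $f(t)\ge q$. For $t>T$, (7) gives the case $n=2$. It also gives the induction step:
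$$p_{n+1}(t)=\mathbb E[p_n(t-X);X\le T]\le\rho^{n-2}b(t)/q\le\rho^{n-1}f(t)/q.$$
Together with (5) and (6), this proves (4). ∎

**Remark 1.** Suppose that $c=\limsup\overline{G^{*2}}/\overline G<\infty$. Proposition 2 applies with every $\rho>c/2$, so
$$\limsup_{t\to\infty}\overline{G^{*n}}(t)/\overline G(t)\le n(c/2)^{n-1}.$$
Let $\xi$ be a counting variable, independent of the $X_i$, with $\mathbb E\theta^\xi<\infty$ for some $\theta>c/2$. Then (4) and Fatou's lemma give
$$\limsup_{t\to\infty}\mathbb P(S_\xi>t)/\overline G(t)\le\mathbb E\big[\xi(c/2)^{\xi-1}\big].$$
The bound of [11] requires $\theta>c-1$. For each $c>2$, the distribution of Proposition 8 gives equality in both displays.

**Proposition 3 (Accuracy of the sample).** *If $G$ satisfies $\mathcal C(\epsilon,q)$ and $m\rho<1$, then (3) holds with $K$ equal to*
$$K_0=\frac{m(1-m)}{(1-m\rho)^2}+\chi m^2.$$

*Proof.* By Lemma 1 and (1), it suffices to show that $V\le K_0\overline G$. Applying (5) and (6) to the terms with $n\ge2$ gives
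$$V\le C\,\overline G+\lim_{k\to\infty}z_k,\qquad z_k=(1-m)\sum_{n=2}^km^np_n.$$
If $\chi=0$, then $z_k=0$. Otherwise we prove that $z_k\le m^2f/q$ by induction, starting from $z_1=0$. For $t\le T$ we have $z_k(t)\le m^2\le m^2f(t)/q$. For $t>T$,
$$\begin{aligned}z_{k+1}(t)&=(1-m)m^2p_2(t)+m\,\mathbb E[z_k(t-X);X\le T]\\&\le\frac{m^2}q\big(q\,p_2(t)+m\,b(t)\big)\le\frac{m^2}q\cdot\frac{p_2(t)+2b(t)}{2\rho}\le\frac{m^2}qf(t).\end{aligned}$$
Here we used $q<1/(2\rho)$, $m<1/\rho$ and (7). ∎

**Remark 2.** The admissible range of $\epsilon$ is twice that of [1]. The contributions of small $q$ and of near-criticality are now added instead of multiplied.

On the common range $K_0\le K_1$. Indeed, put $x=1-m(1+\epsilon)>0$. Then $1-m\rho$ is the arithmetic mean of $x$ and $1-m$, so $C\le m/x$. Since $m\epsilon x<1$, we also have $K_1=m/(qx)+m/(\epsilon qx)\ge m/x+m^2/q$.

We now state the lower bounds. Consider all $G$ that satisfy H1–H3 and $\mathcal C(\epsilon,q)$. Taking suprema over these $G$ and over $t,a\ge0$, define
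$$L_n=\sup\frac{\overline{G^{*n}}(t)}{\overline G(t)},\qquad K_E=\sup\frac{\overline F_E(t)}{\overline G(t)},\qquad K_A=\sup\frac{-\log\mathbb P(A_a)}{\nu\,\mathbb E(X-a)^+}.$$
Thus $K_E$ and $K_A$ are the best constants in the two inequalities (3).

**Proposition 4 (Optimality).** *Let $\epsilon>0$, $q\in(0,1]$, $m\in(0,1)$ and $n\ge2$.*

*(a) $L_n\ge n\rho^{n-1}$, with equality if $q\ge1/(2+\epsilon)$. For fixed $n$ and $\epsilon$, $qL_n\to\rho^{n-2}$ as $q\to0$.*

*(b) If $m\rho\ge1$, then $K_E=K_A=\infty$.*

*(c) If $m\rho<1$, then $C\le K_A\le K_E\le K_0\le4K_E$. In particular, if also $q\ge1/(2+\epsilon)$, then*
$$K_E=K_A=\frac{m(1-m)}{[1-m(1+\epsilon/2)]^2}.$$

The proof is in Section 4. By (a), neither coefficient in (4) can be lowered.

It remains to decide for which individual distributions a bound of the form (3) holds. We treat its two inequalities together. Let $\psi$ be one of the functions
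$$\psi_0(x)=1_{\{x>0\}},\qquad\psi_1(x)=x^+,$$
and assume $\mathbb EX<\infty$ in the second case. Put
$$\pi_n(t)=\mathbb E\,\psi(S_n-t),\qquad c_n=\limsup_{t\to\infty}\frac{\pi_n(t)}{\pi_1(t)},\qquad r=\inf_{k\ge2}\Big(\frac{c_k}k\Big)^{1/(k-1)}.$$
Since $S_n\ge M_n$, we have $c_n\ge n$ and $r\in[1,\infty]$.

**Lemma 5.** *For every $\theta>r$ there is a constant $D$ such that $\pi_n(t)\le D\theta^n\pi_1(t)$ for all $n\ge1$ and $t\ge0$.*

*Proof.* By symmetry, $\pi_n(t)/n=\mathbb E[\psi(S_n-t);B_n]$. Let $\beta_n=\sup_{t\ge0}\pi_n(t)/(n\pi_1(t))$, so that $\beta_n\ge1$. We first show that, when $\beta_n$ is finite,
$$\frac{\pi_{n+k-1}(t)}{n+k-1}\le\beta_n\,\frac{\pi_k(t)}k,\qquad k\ge2,\ t\ge0.\tag{8}$$
Condition on $U_{n+1},\dots,U_{n+k-1}$. Let $v$ be their maximum, $y=Q(v)$, and $w=t-X_{n+1}-\dots-X_{n+k-1}$. Then (8) follows by integration from
$$\mathbb E[\psi(S_n-w);B_n,\ U_1>v]\le\beta_n\,\mathbb E[\psi(X_1-w);U_1>v].\tag{9}$$

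If $w\ge y$, then $w\ge0$, and $X_1>w$ forces $U_1>v$. The right side of (9) is then $\beta_n\pi_1(w)\ge\pi_n(w)/n$, so (9) holds.

If $w<y$, then $S_n\ge X_1\ge y>w$ on $\{U_1>v\}$. For $\psi_0$, (9) follows from $\beta_n\ge1$. For $\psi_1$, write $\psi_1(x-w)=\psi_1(x-y)+(y-w)$ for $x\ge y$. Apply the case $w=y$ to the first term and $\beta_n\ge1$ to the second. This proves (9).

Now choose $\theta_0\in(r,\theta)$, $k\ge2$ and $T\ge0$ such that $\pi_k\le k\theta_0^{k-1}\pi_1$ on $[T,\infty)$. For $t\in[0,T]$ we have $\pi_n(t)\le n\pi_1(0)$ and $\pi_1(t)\ge\pi_1(T)$. Since $\pi_n\le\pi_k$ for $n\le k$, the numbers $\beta_1,\dots,\beta_k$ are finite. By (8),
$$\beta_{n+k-1}\le\max\{\pi_1(0)/\pi_1(T),\ \theta_0^{k-1}\beta_n\}.$$
Hence $\beta_n=O(\theta_0^n)$, and so $n\beta_n=O(\theta^n)$. ∎

**Proposition 6 (The exact hypothesis).** *Let $m\in(0,1)$. Neither H1 nor H3 is assumed.*

*(a) $\overline F_E(t)=O(\overline G(t))$ as $t\to\infty$ if and only if, for some $k\ge2$,*
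$$\limsup_{t\to\infty}\frac{\overline{G^{*k}}(t)}{\overline G(t)}<\frac k{m^{k-1}}.$$

*(b) Suppose that $\mathbb EX<\infty$. Then $\mathbb P(A_a^c)=O(\mathbb E(X-a)^+)$ as $a\to\infty$ if and only if, for some $k\ge2$,*
$$\limsup_{a\to\infty}\frac{\mathbb E(S_k-a)^+}{\mathbb E(X-a)^+}<\frac k{m^{k-1}}.$$

*Proof.* Take $\psi=\psi_0$ in (a) and $\psi=\psi_1$ in (b). In each case the stated condition says that $mr<1$.

By Lemma 1, $\mathbb E\psi(T_E-t)$ lies between two positive constant multiples of $\sum_{n\ge1}m^n\pi_n(t)$. In case (b) this sum is finite, so (1) gives $\mathbb P(A_a^c)\sim\nu\,\mathbb E\psi_1(T_E-a)$. We must therefore decide when $\sum_nm^n\pi_n/\pi_1$ is bounded at infinity.

If $mr<1$, it is bounded by Lemma 5. If $mr\ge1$, its upper limit is at least $m^kc_k\ge mk$ for every $k\ge2$, and so is infinite. ∎

## 4 The extremal distributions

Call a probability density $g$ on $[0,\infty)$ *$\gamma$-regular* if $e^{\gamma t}g(t)$ is nondecreasing on $\mathbb R$. Such a density satisfies $g\le\gamma$ and
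$$\overline G(t-x)\le e^{\gamma x}\,\overline G(t),\qquad t\in\mathbb R,\ x\ge0.\tag{10}$$
It is directly Riemann integrable, because it is almost everywhere continuous and $\sup_{[k,k+1]}g\le e^{2\gamma}\int_{k+1}^{k+2}g$. Mixtures of $\gamma$-regular densities are $\gamma$-regular.

Our building block is the inverse Gaussian distribution $I_{b,y}$, for $b,y>0$, with density
$$g_{b,y}(t)=\frac y{\sqrt{2\pi t^3}}\exp\Big\{by-\frac{b^2t}2-\frac{y^2}{2t}\Big\},\qquad t>0.$$
It is the law of the time at which a standard Brownian motion with drift $b$ first reaches $y$. Hence $I_{b,y}^{*k}=I_{b,ky}$, and for fixed $b$ its moments are polynomials in $y$. It is a standard example of a convolution equivalent distribution [8].

**Lemma 7.** *Let $I=I_{b,y}$ and $k\ge1$. The ratio $\overline{I^{*k}}(t)/\overline I(t)$ never exceeds $ke^{(k-1)by}$, and tends to this value as $t\to\infty$. The density of $I$ is $\gamma$-regular with $\gamma=b^2/2+9/(8y^2)$. In particular it is $b^2$-regular if $by\ge3/2$.*

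*Proof.* We have
$$\frac{g_{b,ky}(t)}{g_{b,y}(t)}=ke^{(k-1)by}e^{-(k^2-1)y^2/(2t)},\qquad-\frac{g_{b,y}'(t)}{g_{b,y}(t)}=\frac{b^2}2+\frac3{2t}-\frac{y^2}{2t^2}\le\frac{b^2}2+\frac9{8y^2}.\qquad∎$$

With $e^{by}=\rho$, this already shows that $n\rho^{n-1}$ is sharp among light-tailed distributions. To obtain a heavy tail, and to make the two bounds of Lemma 1 agree, we mix such laws with very small weights on very large scales.

**Proposition 8.** *Let $\rho>1$. There are a long-tailed distribution $G=G_\rho$ and a sequence $t_j\to\infty$ with the following properties.*

*(i) $G$ has finite moments of all orders, and its density is $\gamma$-regular for some $\gamma$.*

*(ii) $\overline{G^{*2}}\le2\rho\,\overline G$ on the whole line.*

*(iii) For $\psi\in\{\psi_0,\psi_1\}$, every $n\ge1$ and every $m\in(0,1)$,*
$$\frac{\mathbb E\,\psi(S_n-t_j)}{\mathbb E\,\psi(X-t_j)}\to n\rho^{n-1},\qquad\frac{\mathbb E\,\psi(T_E-t_j)}{\mathbb E\,\psi(X-t_j)}\to C\in(0,\infty].$$

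*Proof.* Put $b_0=1$ and $I_0=I_{1,\log\rho}$. For $j\ge1$ put $\delta_j=2^{-j}(\rho-1)$ and $d_j=\rho-1-\delta_j$. For $j=1,2,\dots$ we make three choices, in this order.

1. Choose $b_j\in(0,b_{j-1}/2]$ so small that $\int e^{b_j^2x}I_i(dx)\le1+\delta_j$ for all $i<j$. This is possible because each $I_i$ has an exponential moment.

2. For $w_j\in(0,d_j)$, define $y_j$ by $w_je^{b_jy_j}=d_j$, and let $I_j=I_{b_j,y_j}$. Choose $w_j$ so small that $b_jy_j\ge3/2$ and
$$w_j\int(1+x)^jI_j(dx)\le2^{-j-1}\min\big(\{1\}\cup\{w_i\overline I_i(t_i+1):1\le i<j\}\big).\tag{11}$$
This is possible because $y_j$ grows only logarithmically as $w_j\to0$.

3. Choose $t_j\ge j$ so large that, for all $t\ge t_j$ and $1\le k\le j$,
$$\sum_{i<j}\overline I_i(t)\le\frac{w_j}j\,\overline I_j(t),\qquad\overline{I_j^{*k}}(t)\ge\Big(1-\frac1j\Big)ke^{(k-1)b_jy_j}\,\overline I_j(t).\tag{12}$$
This is possible by Lemma 7, and because $b_j<b_i$ for $i<j$.

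Let $w_0=1-\sum_{j\ge1}w_j\ge1/2$ and $G=\sum_{j\ge0}w_jI_j$. Property (i) follows from (11) and Lemma 7.

For fixed $j\ge1$, (10) gives
$$\overline G(t-1)\le\sum_{i<j}\overline I_i(t-1)+e^{b_j^2}\,\overline G(t)=\big(e^{b_j^2}+o(1)\big)\overline G(t).$$
Since $b_j\to0$, $G$ is long-tailed.

To prove (ii), write
$$G^{*2}=w_0^2I_0^{*2}+\sum_{j\ge1}\Big(w_j^2I_j^{*2}+2w_j\sum_{i<j}w_i\,I_i*I_j\Big).$$
By Lemma 7, the tail of the first term is at most $2\rho w_0\overline I_0$. By Lemma 7, (10) and the choice of $b_j$, the tail of the $j$-th bracket is at most
$$2d_jw_j\overline I_j+2(1+\delta_j)w_j\overline I_j=2\rho\,w_j\overline I_j.$$
Summing gives (ii).

By (ii) and Propositions 2 and 3 with $q=1$, the ratios in (iii) never exceed the stated limits. It remains to bound them from below.

Put $\omega_j=w_j\int\psi(x-t_j)I_j(dx)$, and note that $\omega_j\ge w_j\overline I_j(t_j+1)$. Using (12) for the components $i<j$, and (11) for the components $i>j$, we obtain
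$$\mathbb E\,\psi(X-t_j)\le(1+1/j+2^{-j})\,\omega_j.\tag{13}$$

Now replace by $0$ every delay that is not drawn from the component $I_j$. This can only decrease $S_n$ and $T_E$. The new delay distribution $H_j$ has mass $1-w_j$ at $0$. For $n\le j$ and $t\ge t_j$, (12) gives
$$\begin{aligned}\overline{H_j^{*n}}(t)&=\sum_{k=1}^n\binom nk(1-w_j)^{n-k}w_j^k\,\overline{I_j^{*k}}(t)\\&\ge\Big(1-\frac1j\Big)w_j\overline I_j(t)\sum_{k=1}^n\binom nk k\,(1-w_j)^{n-k}d_j^{k-1}\\&=\Big(1-\frac1j\Big)\,n(1-w_j+d_j)^{n-1}\,w_j\overline I_j(t).\end{aligned}\tag{14}$$
For $\psi_0$ use (14) at $t=t_j$, and for $\psi_1$ integrate it over $[t_j,\infty)$. Since $1-w_j+d_j\to\rho$, (13) then gives the first limit in (iii).

Finally, apply Lemma 1 to $H_j$. Its geometric sum has a tail $V_j$ with $V_j(0)\le w_j\,\mathbb E\tau\to0$. Hence, uniformly in $t\ge0$,
$$\overline F_E(t)\ge(1-o(1))(1-m)\sum_{n\ge1}m^n\,\overline{H_j^{*n}}(t)\qquad\text{as }j\to\infty.$$
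By (13), (14) and Fatou's lemma for the sum over $n$, the lower limit of the second ratio is at least $C$. ∎

*Proof of Proposition 4.* The upper bounds follow from (1) and Propositions 2 and 3. The lower bounds need three families of examples.

*First family.* Fix any $\alpha>1$, and let $P$ be the Pareto distribution with $\overline P(t)=(1+t^+/\kappa)^{-\alpha}$. For $x\ge0$,
$$\overline P(t-x)\le(1+x/\kappa)^\alpha\,\overline P(t),\qquad\overline{P^{*2}}(t)\le2\overline P(t/2)\le2^{\alpha+1}\overline P(t).$$
Choose $\kappa$ so large that $\mu=\int(1+x/\kappa)^\alpha G_\rho(dx)<\rho$. Put $R_\eta=(1-\eta)G_\rho+\eta P$. For all small $\eta>0$,
$$\overline{R_\eta^{*2}}\le2\rho(1-\eta)\overline G_\rho+\eta\,(2\mu+\eta2^{\alpha+1})\,\overline P\le2\rho\,\overline R_\eta.$$
So $R_\eta$ satisfies $\mathcal C(\epsilon,q)$ for every $q$. It has finite mean, and its density is $\gamma$-regular for some $\gamma$. Its tail is equivalent to $\eta\overline P$, hence regularly varying. Thus H1–H3 hold.

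Fix $j$ and let $\eta\to0$. Then $R_\eta\to G_\rho$ in total variation, and $\mathbb E\psi(X-t_j)$ converges for both choices of $\psi$. The laws of $S_n$ converge in total variation. So do the laws of $T_E$, because clusters are finite.

By Fatou's lemma, $L_n$, $K_E$ and $K_A$ are therefore at least the corresponding ratios for $G_\rho$ at $t_j$. Letting $j\to\infty$ gives $L_n\ge n\rho^{n-1}$ and $K_E,K_A\ge C$. This proves (b), the first assertion of (a), and $C\le K_A$ in (c).

*Second family.* Suppose that $\chi\ne0$, and fix $q'\in(q,1)$. Let $R$ be one of the laws $R_\eta$, with time dilated by a large factor. We still have $\overline{R^{*2}}\le2\rho\overline R$. By (10) we may also assume that $\overline R(t-1)\le\rho\overline R(t)$ for all $t$, and that $q'\overline R(2)\ge q$. Put
$$G=(1-q')\,\mathrm{Unif}[1/2,1]+q'R.$$
For $t\ge2$,
$$\overline{G^{*2}}(t)\le2q'(1-q')\rho\,\overline R(t)+2\rho\,q'^2\,\overline R(t)=2\rho\,\overline G(t).$$
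So $G$ satisfies H1–H3 and $\mathcal C(\epsilon,q)$, with $T=2$.

We have $\overline G(1)\le q'$, while $\mathbb P(S_2>1)\to1$ as the dilation grows. The second generation of a cluster is nonempty with probability
$$1-\exp\{-m(1-e^{-m})\}\ge(1-e^{-1})^2m^2>m^2/3.$$
Since the delays are independent of the tree, $\overline F_E(1)\ge\frac13m^2\,\mathbb P(S_2>1)$. Letting the dilation grow and then $q'\downarrow q$, we get $K_E\ge\chi m^2/3$. Together with $K_E\ge C$, this gives $K_0\le4K_E$ and completes (c).

*Third family.* Fix $\gamma\in(0,\log\rho)$, $\kappa>1/\gamma$ and $\delta\in(0,1/2)$. Put
$$\overline R(t)=\big(1+(t-2)^+/\kappa\big)^{-\gamma\kappa},\qquad G=(1-q)\,\mathrm{Unif}[1-\delta,1]+qR.$$
Then H1–H3 hold, $\overline R(t-1)\le e^\gamma\overline R(t)$, and $D=\sup\overline{R^{*2}}/\overline R$ is finite. For $t\ge2$ we get $\overline{G^{*2}}(t)\le(2e^\gamma+qD)\overline G(t)$. So $\mathcal C(\epsilon,q)$ holds with $T=2$ when $q$ is small.

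At $t=n(1-\delta)$ we have $\overline{G^{*n}}(t)=1$ and $\overline G(t)=q\overline R(t)$. Hence
$$\liminf_{q\to0}qL_n\ge1/\overline R(n(1-\delta)).$$
The right side tends to $\rho^{n-2}$ as $\delta\to0$, $\kappa\to\infty$ and $\gamma\to\log\rho$. With (4), this completes (a). ∎

## 5 An application to seismology

For the modified Omori fertility rate, $\overline G(t)=(1+t/\kappa)^{-\alpha}$ for $t\ge0$. Suppose that $\alpha>1$, and let $\delta\in(0,1)$. By (3), $\mathbb P(A_a^c)\le\delta$ for every $a\ge0$ such that
$$\kappa+a\ \ge\ \Big(\frac{\nu\,\kappa^\alpha K}{(\alpha-1)\,|\log(1-\delta)|}\Big)^{1/(\alpha-1)}.\tag{15}$$
Proposition 10 of [1] supplies an explicit $T$ for each small $\epsilon$. Proposition 3 allows $K=K_0$ in place of $K=K_1$ with the same $\epsilon$ and $T$.

Take for example $\alpha=2$, $\kappa=1$ and $m=0.9$, so that the right side of (15) is proportional to $K$. The choice made in [1] is $\epsilon=m^{-1/2}-1$, with $1/q\approx1.84\times10^{10}$. It gives
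$$K_1\approx6.3\times10^{12},\qquad K_0\approx1.5\times10^{10}.$$
The same information on $G$ therefore certifies a burn-in about $420$ times shorter.

A much larger gain comes from computing $T$ more carefully. Put $x=1+t$ and $s=2+t$. Partial fractions give, for $t\ge0$,
$$\begin{aligned}\frac{\overline{G^{*2}}(t)}{\overline G(t)}&=1+x^2\int_1^x\frac{2\,dy}{y^3(s-y)^2}\\&=2-\frac2s+\frac{6x(x-1)}{s^3}+\frac{12x^2\log x}{s^4}\ \le\ 2+\frac4s+\frac{12\log s}{s^2}.\end{aligned}$$
So (2) holds with $\epsilon=0.18$, $T=28$ and $q=1/841$. This $\epsilon$ lies outside the range $\epsilon<1/9$ allowed in [1], but $m\rho=0.981<1$. Proposition 3 gives
$$K_0=\frac{0.09}{0.019^2}+0.81\cdot841<931.$$
Hence $\mathbb P(A_a^c)\le\delta$ for every $a\ge0$ with $1+a\ge931\,\nu/|\log(1-\delta)|$.
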